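# Inference of Reversible Pushdown Languages from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for inferring reversible pushdown languages from membership and equivalence queries. The unknown machine is a real-time deterministic pushdown acceptor that pushes or pops at most one symbol per move, accepts by final state and empty stack, and is k-reversible in Angluin's sense on its useful configurations. For each fixed k, the algorithm identifies the language exactly, in expected time polynomial in the number of states, the size of the alphabet, and the length of the longest counterexample. There is no bound on the number of states or stack symbols, and no information about the stack is supplied. The guesses are string-rewriting acceptors with a polynomial-time membership test, rather than pushdown acceptors. It follows that the same languages are probably approximately correctly learnable with membership queries under any distribution on strings of bounded length.

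Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; F.4.3 [**Mathematical Logic and Formal Languages**]: Formal Languages; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Grammatical inference, reversible pushdown automata, query learning

## 1. *Introduction*

The subject of this paper is the inference of a machine with unbounded memory from its external behavior. The machine has a stack, but the observer sees only which strings are accepted.

Angluin [2] showed that reversibility makes finite acceptors easy to infer. In a zero-reversible acceptor, two prefixes that can be completed by the same suffix lead to the same state. Her algorithm performs all the merges that this observation forces. The observation remains valid for a machine with infinitely many configurations, but merging cannot produce such a machine from finite data. It is natural to ask whether reversibility is still enough for efficient inference once a stack is present.

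Positive data alone will not do. The languages $\{a^icb^i : i\le j\}$ and their union all have zero-reversible pushdown acceptors, and no class containing such a chain and its union is identifiable from positive data [9]. We therefore use membership and equivalence queries [3, 4].

Earlier efficient methods for context-free languages are mainly of three kinds. Some are told the structure of the examples, through derivation trees [17] or through input symbols that announce the stack operations [12]. Some restrict the machine to one state [10] or to one counter [14]. Others assume that each nonterminal can be recognized from a single string or a single context [6, 7, 18]. Reversible pushdown acceptors, versions of which are studied in [13, 16], need satisfy none of these assumptions.

Our main result is that, for each fixed k, the languages of k-reversible pushdown acceptors can be inferred in expected polynomial time. The acceptors work in real time, change the height of the stack by at most one per move, and accept by final state and empty stack. The counterexamples may be chosen by an adversary. The guesses are rewriting procedures that run in polynomial time, so the equivalence queries are of the kind usually called extended. The degree of the polynomial is large, and we have not tried to reduce it. We know of no earlier polynomial-time algorithm for this class.

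The algorithm never reconstructs the stack. It keeps a dictionary of strings and learns where a part of the input may be replaced by a dictionary entry. If the dictionary is adequate, a small finite automaton controls the replacements. If the automaton grows too large, a randomly chosen state is likely to reveal a useful string that the dictionary lacks.

Several tools are borrowed. Shortening strings by local replacement is familiar from the word problem of virtually free groups [8]. We also use the classification trees of Kearns and Vazirani [11], the counterexample analysis of Rivest and Schapire [15], the pattern-matching states of Aho and Corasick [1], and the light edges of Sleator and Tarjan [19].

Section 2 illustrates the approach, and Section 3 fixes notation. Section 4 establishes the structural facts. The algorithm for $k=0$ is described and analyzed in Section 5 and extended to all k in Section 6. Section 7 treats random examples, Section 8 compares the result with earlier work, and Section 9 lists some open questions.

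## 2. *An Informal Example*

Writing $w^r$ for the reverse of $w$, let

$$L_1=\{a\,w\,c\,w^r a : w\in\{0,1\}^*\}\ \cup\ \{b\,w\,d\,w^r b : w\in\{0,1,c\}^*\}.$$

A machine for $L_1$ pushes what it reads until it meets the central letter, which is $c$ if the input began with $a$, and $d$ if it began with $b$. It then matches the rest of the input against the stack.

The strings $a01c10a$ and $a0c0a$ are both in $L_1$. The prefixes $a01c1$ and $a0c$ thus share the completion $0a$, and they lead to the same configuration. State merging records this one coincidence. We should like to infer instead the rule $1c1\to c$, which describes infinitely many.

There are two difficulties. First, a rule may be correct in some places only. This one is correct after $a0$ but incorrect after $b0$. In general the set of prefixes after which a rule is correct need not be regular. We shall therefore examine only prefixes that have already been rewritten as far as possible. If we have enough rules, every matched push and pop in such a prefix are close together, and finite memory suffices to follow the computation.

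Second, we may not have enough rules, and we cannot see which are missing. Taking rules from every string we have examined does not help, because the number of strings examined is itself polynomial in the number of rules. Repeating that step would destroy the time bound. We shall show how to select logarithmically many strings that, with probability at least one half, supply something missing.

## 3. *Basic Definitions and Notation*

The input alphabet is $U$, and $\lambda$ is the empty string. A *factor* of a string is a contiguous part of it. For a set $D$ of strings, $D^i$ is the set of concatenations of $i$ members of $D$.

A *pushdown acceptor* $M$ has a finite set of states, an initial state $q_0$, a set of final states, and a finite stack alphabet. For each state $p$ and letter $a\in U$ it has at most one instruction, of one of three kinds:

- a *neutral* instruction changes the state;
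- a *push* changes the state and adds a specified symbol to the stack;
- a *pop* removes the top symbol and enters a state given by a partial function of that symbol.

Thus $M$ is deterministic and reads a letter at every move. A real-time deterministic machine that inspects its top symbol, replaces it by at most two symbols, and retains a bottom marker can be put in this form by keeping the top symbol in the state.

A *configuration* is a pair $(p,\gamma)$ consisting of a state and a stack, written with its top at the right. Its *height* is $|\gamma|$. The configuration reached from $c$ by reading $w$, if there is one, is $c\cdot w$. We write $[u]$ for $(q_0,\lambda)\cdot u$. An equation between such expressions asserts that both sides are defined. The language $L(M)$ consists of the strings $w$ such that $[w]$ has a final state and an empty stack. A configuration is *useful* if it is $[u]$ for some prefix $u$ of a member of $L(M)$.

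A computation is independent of the stack symbols that it does not pop. In particular, $(p,\alpha)\cdot w=(q,\beta)$ implies $(p,\gamma\alpha)\cdot w=(q,\gamma\beta)$ for every $\gamma$.

Suppose that $[z]$ is defined and $z=uxv$. This occurrence of $x$ is a *piece* of $z$ if $[u]$ and $[ux]$ have the same height and the height is never smaller in between. Its *type* is the pair $(p,q)$ of the states of $[u]$ and $[ux]$. Then $(p,\lambda)\cdot x=(q,\lambda)$, and every $y$ with $(p,\lambda)\cdot y=(q,\lambda)$ satisfies $[uy]=[ux]$. A piece of length at least two is either a concatenation of two nonempty pieces, or a push followed by a piece and the matching pop.

A *membership query* asks whether a string is in the unknown language $L$. An *equivalence query* presents a guess. The teacher either confirms that the guess accepts exactly $L$ or returns a string on which it is wrong.

## 4. *Reversible Pushdown Languages*

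4.1 REVERSIBLE ACCEPTORS. A pushdown acceptor $M$ is *k-reversible* if

$$u_1vw\in L(M),\quad u_2vw\in L(M),\quad |v|=k\qquad\text{imply}\qquad [u_1v]=[u_2v].$$

This is the condition of [2] for the possibly infinite acceptor whose states are the useful configurations of $M$. For instance, $M$ is zero-reversible if it has one final state and each letter acts injectively on configurations.

*Example* 1. Every k-reversible finite acceptor is a k-reversible pushdown acceptor. The machine of Section 2 is zero-reversible. So is the machine that maintains the reduced form of a word in a free group and accepts when it is empty; call its language $L_2$. A third example is a nonnegative counter that is increased by $a$, is decreased by $b$, permits the letter $e$ only at zero, and accepts at zero; call its language $L_3$. In these three machines a completion determines the configuration from which it is accepted. □

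For the rest of this section and throughout Section 5, $M$ is zero-reversible with $n$ states and $L=L(M)$.

*Remark* 2. If $uv\in L$, then $u'v\in L$ if and only if $[u']=[u]$. Thus, once a completion of $u$ is known, one membership query decides whether $[u']=[u]$.

4.2 DICTIONARIES AND SHORTCUTS. Assume $L\ne\emptyset$. A *dictionary* is a finite set $D$ of strings that is closed under taking factors and contains $\lambda$, every letter, and some member of $L$. Fix a dictionary and put $N=|D|$. Every member of $D$ has length less than $N$, and every $D^i$ is closed under taking factors.

A piece $x$ of type $(p,q)$ is *known* if there is a $y\in D$ with $|y|\le|x|$ and $(p,\lambda)\cdot y=(q,\lambda)$. We call $y$ a *substitute* for $x$. A piece that is not known is *new*. These notions are used only in the analysis.

A *blocked string* is a string divided into nonempty *blocks*, each belonging to $D$. The division is recorded by marking the first letter of each block. Marks are ignored when the string is read by $M$. A prefix of a blocked string is again a blocked string.

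A *candidate* for a blocked string $z$ is a pair $(x,y)$ such that $z=ux$, the suffix $x$ meets four, five, or six blocks, $y\in D$, and $|y|\le|x|$. It is a *shortcut* of $z$ if also $[uy]=[ux]$. A blocked string is *reduced* if none of its prefixes has a shortcut.

A candidate $(x,y)$ for a prefix $ux$ of a blocked string $uxv$ is *applied* by forming $uyv$. The blocks met by $x$ are replaced by at most three blocks: what remains of the first, then $y$, then what remains of the last. This decreases the number of blocks and does not increase the length.

LEMMA 3. *Let $z$ be a reduced blocked string such that $[z]$ is defined and $z$ has no new piece. Then every piece of $z$ meets at most three blocks.*

PROOF. Otherwise let $x$ be a shortest piece meeting at least four blocks. It consists either of two shorter pieces or of a shorter piece between two letters, so it meets at most six blocks. If $y$ is a substitute for $x$, then $(x,y)$ is a shortcut of a prefix of $z$, a contradiction. □

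4.3 LADDERS. To test a candidate we need a completion. We therefore build prefixes and completions together.

A *rung* is a pair $(a,r)$, where $a$ is a marked or unmarked letter and $r\in D^2$. For a string of rungs $\sigma=(a_1,r_1)\cdots(a_t,r_t)$, put

$$\operatorname{left}(\sigma)=a_1\cdots a_t,\qquad \operatorname{right}(\sigma)=r_t\cdots r_1 .$$

A *center* of $\sigma$ is a string $g\in D^9$ such that $\operatorname{left}(\sigma)\,g\,\operatorname{right}(\sigma)\in L$. We call $\sigma$ a *ladder* if

1. $\operatorname{left}(\sigma)$ is a blocked string,
2. every prefix of $\sigma$, including $\sigma$, has a center, and
3. no proper prefix of $\operatorname{left}(\sigma)$ has a shortcut.

The empty string is a ladder, and so is every prefix of a ladder.

Define $f(\sigma)$ to be *fail* if $\sigma$ is not a ladder. If it is a ladder, let $f(\sigma)$ be the first shortcut of $\operatorname{left}(\sigma)$ in some fixed order, or *pass* if there is none. Centers can be found by trying all members of $D^9$, and candidates can then be tested by Remark 2. Hence membership queries compute $f(\sigma)$ in time polynomial in $N$ and $|\sigma|$.

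*Remark* 4. Let $g$ be a center of $\sigma$, and let $c=[\operatorname{left}(\sigma)]$. By Remark 2, a string $g'\in D^9$ is a center of $\sigma(a,r)$ if and only if $c\cdot ag'r=c\cdot g$.

A *certificate* for a blocked string $z$ is a ladder $\sigma$ such that $\operatorname{left}(\sigma)$ is a prefix of $z$ and $f(\sigma)$ is a shortcut.

LEMMA 5. *If $z\in L$ is a blocked string with at least four blocks and no new piece, then $z$ has a certificate.*

PROOF. The whole of $z$ is a piece, so $z$ is not reduced, by Lemma 3. Let $u$ be its shortest prefix that has a shortcut. Let $a_1,\ldots,a_h$ be the letters that pushed the symbols on the stack of $[u]$, and let $b_1,\ldots,b_h$ be the letters that later pop them. Then

$$u=P_0a_1P_1\cdots a_hP_h,\qquad z=u\,Q_hb_hQ_{h-1}\cdots b_1Q_0,$$

where all the $P_i$ and $Q_i$ are pieces. For $i\ge1$ let $R_i$ be the part of $z$ between $P_i$ and $b_i$, and let $R_0$ be the part after $P_0$. These are pieces too. Choose substitutes $Q_i'$ and $R_i'$.

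Define $\sigma$ with $\operatorname{left}(\sigma)=u$ by pairing each $a_i$ with $b_iQ'_{i-1}$ and every other letter with $\lambda$. Conditions (1) and (3) hold. Consider a prefix $\sigma'$ of $\sigma$ that includes exactly the first $i$ of the letters $a_1,\ldots,a_h$. Let $P$ be the suffix of $P_i$ that it has not yet read. The string

$$\operatorname{left}(\sigma')\,P\,R_i'\,\operatorname{right}(\sigma')$$

is obtained from $z$ by replacing the disjoint pieces $R_i,Q_{i-1},\ldots,Q_0$ by their substitutes. It is therefore in $L$.

It remains to check that $PR_i'\in D^9$. Every proper prefix of $u$ is reduced, so its pieces belong to $D^3$ by Lemma 3. Hence $P_i\in D^3$ for $i<h$. If $P_h$ is nonempty, its last move is neutral or a pop. It then has the form $P'a$ or $P'aP''b$, where $a,b$ are letters and $P',P''$ are pieces of a proper prefix of $u$. Thus $P_h\in D^8$, and condition (2) follows. □

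LEMMA 6. *Given a blocked string $z$, membership queries suffice to find a certificate for $z$, or to determine that there is none, in time polynomial in $N$ and $|z|$.*

PROOF. For each prefix $u$ of $z$ and each $g\in D^9$, we retain one ladder with left side $u$ and center $g$, if any exists. We begin with the empty ladder. To pass to the next prefix, we try all extensions of the retained ladders by one rung.

Nothing is missed. Suppose that $\sigma\rho$ is a ladder with center $g'$, where $\rho$ is a rung. By induction, some retained $\sigma'$ has the same left side as $\sigma$ and shares a center with it. By Remark 4, $g'$ is a center of $\sigma'\rho$. Conditions (1) and (3) depend only on the left side, so $\sigma'\rho$ is a ladder.

The value of $f$ on a ladder also depends only on its left side. It therefore suffices to look for a certificate among the retained ladders. □

4.4 SIGNATURES OF LADDERS. We now show that, until a new piece appears, $f$ behaves like a finite automaton of polynomial size. A test involving dictionary strings may pop many symbols, so it might seem to distinguish exponentially many stacks. Reversibility prevents this.

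Call a stack string $\alpha$ a *pattern* if there are $g\in D^{12}$, states $p,q$, and a stack $\gamma$ such that $(p,\alpha)\cdot g=(q,\lambda)$ and both $(p,\gamma\alpha)$ and $(q,\gamma)$ are useful.

LEMMA 7. *There are at most $n^2N^{12}$ patterns, each of length at most $12N$.*

PROOF. The length bound holds because $|\alpha|\le|g|$. For each pattern choose witnesses $g,p,q,\gamma$ and a string reaching $(p,\gamma\alpha)$. Split this string as $u_1u_2$ at the last point where the height is $|\gamma|$. Then, for some state $s$,

$$[u_1]=(s,\gamma),\qquad (s,\lambda)\cdot u_2=(p,\alpha).$$

We claim that $(g,s,q)$ determines $\alpha$. Suppose that a pattern $\alpha'$ gives the same triple, with corresponding state $p'$ and string $u_2'$. Then $[u_1u_2']=(p',\gamma\alpha')$, and

$$[u_1u_2g]=(q,\gamma)=[u_1u_2'g].$$

Since $(q,\gamma)$ is useful, $u_1u_2$ and $u_1u_2'$ have a common completion. They therefore reach the same configuration, and $\alpha=\alpha'$. □

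Write $\gamma\equiv\tilde\gamma$ if each prefix of a pattern is a suffix of both stacks or of neither. The class of $\gamma$ is determined by the longest prefix of a pattern that is a suffix of $\gamma$. By Lemma 7 there are at most $13n^2N^{13}$ classes.

LEMMA 8. *Let $c=(p,\gamma\beta)$ and $\tilde c=(p,\tilde\gamma\beta)$, where $\gamma\equiv\tilde\gamma$, and let $g_1,g_2\in D^{12}$. If $c\cdot g_1=c\cdot g_2$, and both this configuration and $c$ are useful, then $\tilde c\cdot g_1=\tilde c\cdot g_2$.*

PROOF. Let $\alpha_i$ be the part of $\gamma\beta$ above the least height reached while reading $g_i$ from $c$. The prefix of $g_i$ that first reaches this height shows that $\alpha_i$ is a pattern. Let $\alpha$ be the longer of $\alpha_1$ and $\alpha_2$. Neither computation pops a symbol below $\alpha$, so $(p,\alpha)\cdot g_1=(p,\alpha)\cdot g_2$.

Either $\alpha$ is a suffix of $\beta$, or $\alpha=\alpha_0\beta$ with $\alpha_0$ a suffix of $\gamma$. In the second case $\alpha_0$ is a prefix of a pattern, so it is also a suffix of $\tilde\gamma$. In both cases $\alpha$ is a suffix of $\tilde\gamma\beta$, and the conclusion follows. □

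Call a string of rungs *clean* if none of its prefixes is a ladder whose left side has a new piece. In the left side of a clean ladder, a push and its matching pop enclose a piece of a reduced prefix. By Lemma 3, a symbol pushed in the $i$th block is therefore popped, if at all, no later than block $i+4$.

Let $\sigma$ be a clean ladder and $z=\operatorname{left}(\sigma)$. We split $z$ as $z_0z_1$. If $z$ has at most ten blocks, take $z_0=\lambda$. Otherwise consider the symbols on the stack when the last ten blocks begin. These symbols can be popped only in the first four of those blocks. Let $z_0$ end with the last such pop, or just before the last ten blocks if there is no such pop. Put $[z_0]=(p,\gamma)$. The construction has two properties.

(a) Either $z_1$ contains the last six blocks of $z$, or $z_1=z$ has fewer than six blocks.

(b) On the left side of any clean ladder having $\sigma$ as a prefix, no symbol of $\gamma$ is popped after $z_0$.

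The *signature* of $\sigma$ consists of $z_1$ with its marks, the state $p$, the class of $\gamma$, and the first center of $\sigma$ in some fixed order. There are at most $2N^{10}$ choices for $z_1$, since it meets at most ten blocks and its first letter may or may not be marked. Hence the number of signatures is at most

$$2N^{10}\cdot n\cdot 13n^2N^{13}\cdot N^9=26\,n^3N^{32}.$$

THEOREM 9. *Let $\sigma$ and $\tilde\sigma$ be clean ladders with the same signature, and let $e$ be a string of rungs. If $\sigma e$ is clean, then $f(\sigma e)=f(\tilde\sigma e)$.*

PROOF. Use the notation above, with tildes for $\tilde\sigma$. Let $e'$ be a prefix of $e$.

Suppose first that $\sigma e'$ and $\tilde\sigma e'$ are both ladders. The former is clean. By (b), for every prefix $t$ of $z_1\operatorname{left}(e')$ there are $q$ and $\beta$ with

$$[z_0t]=(q,\gamma\beta),\qquad [\tilde z_0t]=(q,\tilde\gamma\beta). \tag{$*$}$$

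By (a), the two left sides have the same candidates $(x,y)$, and each such $x$ lies within $z_1\operatorname{left}(e')$. The configurations from which $x$ is read are thus related by $(*)$. All configurations along the left side of a ladder are useful. Lemma 8, applied in both directions, shows that the two left sides have the same shortcuts. Hence $f(\sigma e')=f(\tilde\sigma e')$.

It now suffices to prove, by induction on $|e'|$, that either neither of $\sigma e'$ and $\tilde\sigma e'$ is a ladder, or both are ladders with a common center. For $e'=\lambda$ this follows from the equality of signatures. If neither string is a ladder, no extension of either is a ladder.

So let both be ladders with center $g$, and append the next rung $(a,r)$ of $e$. Condition (1) holds for both extensions or for neither, by (a). The same is true of condition (3), by the first part of the proof. Let $c$ and $\tilde c$ be the configurations reached by the left sides before the extension. They are related by $(*)$. By Remark 4, the centers of the two extensions are the strings $g'\in D^9$ satisfying, respectively,

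$$c\cdot ag'r=c\cdot g\qquad\text{and}\qquad \tilde c\cdot ag'r=\tilde c\cdot g .$$

Here $ag'r\in D^{12}$, and both $c\cdot g$ and $\tilde c\cdot g$ are useful. By Lemma 8 the two equations are equivalent. The extensions therefore have the same centers, which completes the induction. □

## 5. *The Zero-Reversible Pushdown Inference Algorithm*

5.1 THE ALGORITHM ZRP. A guess of ZRP is a *rewriting acceptor*. It consists of a dictionary $D$, the finite set $D^3\cap L$, and a deterministic finite automaton $H$ over the rungs, with an output at each state. We write $H(\sigma)$ for the output after reading $\sigma$, and put $H(\sigma)=\textit{fail}$ if a transition is missing.

On input $w$, the rewriting acceptor makes each letter a block. It looks for a string of rungs $\sigma$ such that $\operatorname{left}(\sigma)$ is a prefix of the current string and $H(\sigma)$ is a candidate for that prefix. This is a breadth-first search, in a fixed order, on pairs consisting of a position and a state of $H$. It applies the first candidate found and repeats. When none is found, it accepts if and only if the current string is in $D^3\cap L$.

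There are at most $|w|$ replacements. A rewriting acceptor therefore runs in time polynomial in its size and $|w|$, whether or not it is correct. It makes no queries.

ZRP works in phases. During a phase the dictionary is fixed, and $H$ is obtained from a *classification tree*. Each internal node of the tree is labeled by a string of rungs $e$, called its *experiment*. The edges to its children are labeled by distinct values of $f$. The experiment at the root is $\lambda$.

To *sift* $\sigma$, start at the root and, at a node with experiment $e$, follow the edge labeled $f(\sigma e)$. This either reaches a leaf or stops for lack of an edge. Each leaf is labeled by a ladder that sifts to it. No edge from the root is labeled *fail*, so every string that sifts to a leaf is a ladder. Initially the root has one child, a leaf labeled by the empty ladder.

The states of $H$ are the leaves, and its initial state is the leaf of the empty ladder. A leaf labeled $\pi$ has output $f(\pi)$. Its transition on a rung $\rho$ goes to the leaf to which $\pi\rho$ sifts, if there is one.

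Before constructing $H$, the algorithm *shortens* the labels. While some such $\pi\rho$ sifts to a leaf with a longer label, it replaces that label by $\pi\rho$. Afterwards, a state reached by a string of length $i$ has a label of length at most $i$.

At each internal node, choose a child with the greatest number of leaves below it. The edges to the other children are *light*. The *harvest* of a leaf labeled $\pi$ consists of $\operatorname{left}(\pi)$ and the strings $\operatorname{left}(\pi e)$ for those experiments $e$ at which the path to the leaf takes a light edge. Marks are erased. A light edge at least halves the number of leaves. In a tree with $T$ leaves, a harvest therefore has at most $1+\log_2T$ strings.

**Algorithm ZRP**

*Input:* the alphabet $U$ and a teacher for $L$.

*Output:* a rewriting acceptor for $L$, or the empty acceptor if $L=\emptyset$.

```
* Initialization
Guess the empty language. If this is confirmed, output it and halt.
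Let D consist of λ, the letters, and the factors of the counterexample.
* Phases
For j = 1, 2, 3, ... do
begin
    Let T = 52 j^3 |D|^32 and start a new classification tree.
    While the tree has fewer than T leaves do
    begin
        Shorten the labels, construct H, and guess the rewriting acceptor.
        If the guess is confirmed, output it and halt.
        Analyze the counterexample as in Lemma 10.
        If this gives a string z with a new piece, then
            add the factors of z to D and go to the next phase.
        Otherwise add one leaf to the tree as in Lemma 11.
    end
    Choose a leaf uniformly at random.
    Add to D all factors of the strings in its harvest.
end
```

5.2 THE CORRECTNESS OF ZRP. The first two lemmas justify the inner loop.

LEMMA 10. *From a counterexample $w$ one can find, in polynomial time with membership queries, either a string of rungs $\sigma$ with $|\sigma|\le|w|$ and $H(\sigma)\ne f(\sigma)$, or a string $z\in L$ with $|z|\le|w|$ that has a new piece.*

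PROOF. Run the guess on $w$, and compute $f(\sigma)$ for each $\sigma$ used in a replacement. If one of these values differs from $H(\sigma)$, we are done.

Otherwise every replacement applies a shortcut, so the final string $z$ is in $L$ if and only if $w$ is. If the guess accepted $w$, then $z$ and $w$ would be in $L$, and $w$ would not be a counterexample. Thus the guess rejected $w$, and $z\in L\setminus D^3$. In particular, $z$ has at least four blocks.

Search for a certificate for $z$ by Lemma 6. If there is none, $z$ has a new piece by Lemma 5. If $\sigma$ is a certificate, then $f(\sigma)$ is a candidate for $\operatorname{left}(\sigma)$. But $H(\sigma)$ is not, because the rewriting stopped at $z$.

The length bounds hold because rewriting never lengthens a string. □

LEMMA 11. *Suppose that the labels have been shortened and $H(\sigma)\ne f(\sigma)$. Then one leaf can be added to the tree in polynomial time with membership queries. The new label, and the new experiment if there is one, have length at most $|\sigma|$.*

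PROOF. Write $\sigma=\rho_1\cdots\rho_t$. Let $\pi_0,\ldots,\pi_h$ be the labels of the states visited by $H$ until $\sigma$ is exhausted or a transition is missing. Put

$$\varphi_i=f(\pi_i\rho_{i+1}\cdots\rho_t),$$

so that $\varphi_0=f(\sigma)$.

Suppose that $\varphi_i\ne\varphi_{i+1}$ for some $i<h$. The ladders $\pi_i\rho_{i+1}$ and $\pi_{i+1}$ sift to the same leaf, and the experiment $\rho_{i+2}\cdots\rho_t$ separates them. Replace the leaf by a node with this experiment and with two leaves labeled by these ladders.

Otherwise $\varphi_h=f(\sigma)$. If $h=t$, this would give $H(\sigma)=f(\sigma)$. So $h<t$, $H(\sigma)=\textit{fail}$, and $\varphi_h\ne\textit{fail}$. Then $\pi_h\rho_{h+1}$ is a prefix of a ladder, and so is a ladder. Its sifting stops for lack of an edge. Add that edge, with a leaf labeled $\pi_h\rho_{h+1}$.

The length bounds follow from $|\pi_i|\le i$. □

Call a phase *successful* if it adds to $D$ a string that was a new piece during that phase. A phase ended by Lemma 10 is always successful. The next lemma deals with the random choice.

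LEMMA 12. *For all but at most $26n^3N^{32}$ leaves of the classification tree, choosing that leaf makes the phase successful.*

PROOF. If a string of rungs is not clean, some factor of its left side is a new piece. Hence, if the choice of a leaf labeled $\pi$ is unsuccessful, then $\pi$ is clean, and so is $\pi e$ for every experiment $e$ at which its path takes a light edge.

Suppose that two such leaves, labeled $\pi$ and $\tilde\pi$, have the same signature. Let $e$ be the experiment at which their paths separate, so that $f(\pi e)\ne f(\tilde\pi e)$. At least one of the paths takes a light edge there, say the path of $\pi$. Then $\pi e$ is clean, which contradicts Theorem 9. Thus there is at most one unsuccessful leaf for each signature. □

LEMMA 13. *Every run of ZRP has only finitely many successful phases. If all counterexamples have length at most $m$, where $m\ge1$, there are at most $2mn^2$.*

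PROOF. For states $p$ and $q$, let $d(p,q)$ be the least length of a string $y\in D$ with $(p,\lambda)\cdot y=(q,\lambda)$, or $\infty$ if there is none. These $n^2$ quantities never increase, and a successful phase decreases at least one of them. This proves the first assertion.

Under the bound $m$, all labels and experiments have length at most $m$, by Lemmas 10 and 11. Hence every member of $D$ has length at most $2m$. A new piece is nonempty, so each $d(p,q)$ decreases at most $2m$ times. □

THEOREM 14. *If $M$ is a zero-reversible pushdown acceptor, then with any teacher for $L(M)$, ZRP halts with probability one, and its output accepts exactly $L(M)$.*

PROOF. ZRP outputs only a confirmed guess, and every phase is finite. In a phase $j\ge n$, the threshold $T$ is at least twice the bound of Lemma 12. The leaf is chosen after all the teacher's answers in that phase have been given. So, whatever the preceding history, the choice is successful with probability at least $1/2$.

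It follows that the event of infinitely many phases with only finitely many successes has probability zero. By Lemma 13, ZRP halts with probability one. □

5.3 THE RUNNING TIME OF ZRP

THEOREM 15. *If $M$ is a zero-reversible pushdown acceptor with $n$ states and no counterexample is longer than $m$, where $m\ge1$, then the expected running time of ZRP is bounded by a polynomial in $n$, $m$, and $|U|$. The algorithm is not given $n$ or $m$.*

PROOF. Let $N_j$ be the size of the dictionary in phase $j$. Initially $N_1=O(|U|+m^2)$. Phase $j$ adds the factors of at most $1+\log_2(52j^3N_j^{32})$ strings, each of length at most $2m$. Hence, for an absolute constant $C$,

$$N_{j+1}\le N_j+Cm^2j\sqrt{N_j},\qquad\text{and so}\qquad \sqrt{N_{j+1}}\le\sqrt{N_j}+Cm^2j .$$

Therefore $N_j=O(|U|+m^4j^4)$.

Phase $j$ has at most $T=52j^3N_j^{32}$ iterations. There are at most $2|U|N_j^2$ rungs, and each shortening performs at most $mT$ replacements. The remaining operations take polynomial time, by Lemmas 10 and 11 and the computation of $f$ in Section 4.3. Thus the first $J$ phases take time polynomial in $J$, $m$, and $|U|$.

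By Lemmas 12 and 13, the number of phases after the first $n$ is stochastically dominated by the number of tosses of a fair coin needed to obtain $2mn^2+1$ heads. Every fixed moment of this number is polynomial in $m$ and $n$. The bound on the expected time follows. □

This time bound uses only the correctness of the membership answers and of the counterexamples. It remains valid if the teacher stops the algorithm early.

## 6. *The k-Reversible Pushdown Inference Algorithms*

The general case reduces to the zero-reversible one by attaching to each letter the $k$ letters before it. Let $t(u)$ be the suffix of $u$ of length $\min(k,|u|)$, and let $\#$ be a new letter. For $w=a_1\cdots a_h$, define

$$\hat w=(t(\lambda),a_1)\,(t(a_1),a_2)\cdots(t(a_1\cdots a_{h-1}),a_h)\,(t(w),\#).$$

Put $\hat L=\{\hat w:w\in L\}$.

LEMMA 16. *If $L$ has a k-reversible pushdown acceptor with $n$ states, then $\hat L$ has a zero-reversible pushdown acceptor with at most $n(|U|+1)^k+1$ states.*

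PROOF. The new machine simulates the old one and keeps $t(u)$ in its state, where $u$ is the string decoded so far. It checks that $t(u)$ is the first component of the next letter. From a final state of the old machine, the letter $(t(u),\#)$ causes a neutral move to a new state. This is the only final state, and it has no instructions.

Suppose that two prefixes have a common completion in $\hat L$. If it is empty, both reach the unique accepting configuration. Otherwise they decode to strings $u_1$ and $u_2$ with a common completion in $L$, and the first letter of the completion shows that $t(u_1)=t(u_2)$. If this suffix is shorter than $k$, then $u_1=u_2$. If not, k-reversibility gives $[u_1]=[u_2]$. In either case the configurations of the new machine agree. □

THEOREM 17. *For each $k\ge0$ there is a randomized algorithm that, with probability one, exactly identifies the language of any k-reversible pushdown acceptor from membership and equivalence queries. Its guesses are rewriting acceptors applied to $\hat w$. If the acceptor has $n$ states and the counterexamples have length at most $m$, the expected running time is polynomial in $n$, $m$, and $(|U|+1)^{k+1}$.*

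PROOF. Run ZRP for $\hat L$. Answer a membership query for $\hat w$ by asking about $w$, and answer all other membership queries negatively. When ZRP guesses $A$, present the guess that accepts $w$ if and only if $A$ accepts $\hat w$. If this is confirmed, stop. Otherwise the counterexample $w$ gives a counterexample $\hat w$ to $A$, of length $|w|+1$. Now apply Lemma 16 and Theorems 14 and 15. □

## 7. *Using Random Data*

Equivalence queries can be replaced by random examples, following [3, 4]. This uses the fact that our guesses can be evaluated efficiently.

COROLLARY 18. *Fix $k$. Let $M$ be a k-reversible pushdown acceptor with $n$ states, and let labeled examples be drawn from any distribution on strings of length at most $m$. Given $0<\varepsilon,\delta<1$ and membership queries for $L(M)$, one can find a guess whose error is at most $\varepsilon$ with probability at least $1-\delta$. The expected time is polynomial in $n$, $m$, $|U|$, $1/\varepsilon$, and $\log(1/\delta)$.*

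PROOF. Test the $i$th guess of the algorithm of Theorem 17 on $\lceil(i+\ln(1/\delta))/\varepsilon\rceil$ fresh examples. Return a misclassified example if there is one, and otherwise stop. If the $i$th guess has error greater than $\varepsilon$, it passes with probability at most $\delta\exp(-i)$. These probabilities sum to less than $\delta$. The cost of the tests is polynomial in the number and sizes of the guesses and the stated parameters, so the proof of Theorem 15 gives the time bound. □

## 8. *Some Comparisons*

The three languages of Example 1 show that the zero-reversible pushdown languages are not contained in any of the following classes, for which query algorithms are known.

*Simple, one-counter, and visibly pushdown languages.* The simple deterministic languages of [10] are prefix-free, and $L_2$ is not. The prefixes of length $h$ have exponentially many different quotients in $L_1$, so $L_1$ is not a deterministic one-counter language [14]. Nor is it visibly pushdown [12], since in $a0^hc0^ha$ the letter $0$ would have to serve both for pushing and for popping.

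*Congruential languages.* In the grammars of Clark [6], all strings derived from one nonterminal are interchangeable in every context. In any grammar for $L_1$, pumping a long string $a0^hc0^ha$ gives a nonterminal that derives two different strings $x,y\in\{0,1,c\}^*$. But $bxdx^rb\in L_1$ and $bydx^rb\notin L_1$. Thus $L_1$ is not congruential.

*Context-deterministic languages.* In the grammars of Shirakawa and Yokomori [18], each context of a nonterminal admits exactly the strings that the nonterminal derives. Take any grammar for $L_3$ and pump within $L_3\cap a^*b^*$. This gives a nonterminal with contexts $(a^i,b^j)$ and $(a^{i+h},b^{j+h})$ for some $h>0$. The string $b^iea^j$ fits the first context but not the second. Thus $L_3$ is not context-deterministic.

Finally, it matters that size is measured by a reversible machine rather than by an arbitrary grammar. For a nondeterministic finite acceptor $A$ and a new letter $c$, the language $\{wcw^r:w\in L(A)\}$ has a context-free grammar of size linear in that of $A$. It is zero-reversible as a language: two prefixes with a common completion have the same completions. Inferring it is at least as hard as predicting $L(A)$ with membership queries. Angluin and Kharitonov [5] showed that this cannot be done in polynomial time if inverting RSA is intractable. Under that assumption, Corollary 18 has no analog for all zero-reversible context-free languages measured by grammar size.

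## 9. *Conclusions*

For the real-time, empty-stack acceptors considered here, reversibility permits inference from queries in expected polynomial time, even though the stack is hidden. It is used in two ways. It lets a single completion test whether two prefixes reach the same configuration, as it does for finite acceptors. It also limits the number of different stack contents that a given string can remove in an accepting computation, and this keeps the automaton controlling the rewriting small.

Several questions remain. We do not know whether the random choice can be eliminated, or whether the guesses can be required to be context-free grammars or pushdown acceptors. Our argument does not cover general backward deterministic machines with several accepting configurations, such as those of [13], since a common completion then no longer determines a configuration. A polynomial of much smaller degree would be needed for practical use.
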